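# Margins against Environment Poisoning: The Optimal Gap-Dependent Regret in Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the logarithmic regret of reinforcement learning depends on the gap $g$ between the average rewards of the best and second-best policies. The environment is an unknown communicating MDP $M$ with $S$ states, $A$ actions and diameter $D$. The bound known since UCRL2 is $O(D^2S^2A\log T/g)$, and Boone (2025) conjectured that the optimal coefficient $K(M)$ of $\log T$ is $O(D^2SA/g)$. We prove that its worst-case value is $\Theta(DSA/g)$. Our approach treats $g$ as a margin that a poisoning attack must overcome, and we apply it in two settings. In the *offline* setting, we bound the cost of every attack from below and obtain $K(M)\le 36\,SA(H/g+D)$, where $H\le D$ is the bias span. In the *online* setting, we give a polynomial-time agent, using no prior knowledge, whose regret at every horizon is $O(HSA\log(2SAT)/g)$ plus terms at most logarithmic in $1/g$.

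## 1. Introduction

A reinforcement learning (RL) agent should learn quickly when one policy is clearly better than the others. For the average-reward criterion, Auer and Ortner (2007) made this precise in ergodic MDPs. Jaksch et al. (2010, Theorem 4) covered all communicating MDPs, with expected regret $O(D^2S^2A\log T/g)$ plus a term independent of $T$. The optimal form of their companion $\sqrt T$ bound is now known up to logarithms (Zhang and Ji, 2019; Boone and Zhang, 2024). The optimal form of the logarithmic bound has remained open.

Boone and Maillard (2025) and Boone (2025) recently identified the best coefficient of $\log T$ in a communicating MDP. It is the value $K(M)$ of an optimization problem with infinitely many constraints, and its size cannot be read off from the definition. Boone (2025, Section B.3.1) proves $K(M)=O(D^3SA/g^2)$, conjectures $O(D^2SA/g)$, and leaves the question for future work.

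We settle this question using an idea from the study of environment poisoning by Rakhsha et al. (2020). Their attacker makes a target policy optimal by a prescribed margin in average reward, while leaving that policy's own state-action pairs untouched. They show that such a margin charges a single deviation for the *whole return time* that follows it. We observe that the statistical noise of a deviation scales with the same return time, so the two cancel.

### 1.1. Overview of Results and Contributions

**The optimal coefficient.** Theorems 1 and 2 show that the worst case of $K(M)$ is $\Theta(DSA/g)$. This proves the conjecture and improves on it by a factor of $D$.

| Source | Coefficient of $\log T$, up to constants |
|---|---|
| Jaksch et al. (2010) | $D^2S^2A/g$ |
| Boone (2025), proved | $D^3SA/g^2$ |
| Boone (2025), conjectured | $D^2SA/g$ |
| Theorem 1, upper bound on $K(M)$ | $SA(H/g+D)$ |
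| Theorem 2, lower bound | $DSA/g$ |
| Theorem 3, polynomial-time agent | $SA\big(H/g+D\log(2D/g)\big)$ |

**Span and diameter.** Only the bias span multiplies $1/g$. The diameter enters additively, and this term is necessary up to a factor of $\log D$. Our upper bounds also allow a separate gap for each state-action pair.

**Finite horizons.** Theorem 3 holds for every $T$, with polynomial lower-order terms. It needs neither ergodicity nor a unique optimal policy, and it involves no mixing time.

## 2. Environment and Learning Agent

### 2.1. Environment and Optimality Criterion

The environment $M$ has $S\ge2$ states and $A$ actions. Playing the pair $z=(s,a)$ produces an outcome $(y,s')$ with law $p_z$, where $y\in\{0,1\}$ is the reward and $s'$ is the next state. An agent can reduce rewards in $[0,1]$ to this case by replacing each with a coin flip of the same mean. We write $R(z)$ for the mean reward and $q\psi$ for the expectation of $\psi$ under a law $q$. For a function $v$ on states, let
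$$\partial v(z)=v(s)-p_zv,\qquad \mathbb V_z(v)=\mathrm{Var}_{p_z}\big(v(s')\big),\qquad sp(v)=\max v-\min v .$$

Let $\tau_x(s)$ be the least expected time needed to reach $x$ from $s$, with $\tau_x(x)=0$. We assume that $M$ is *communicating*, meaning that $D=\max_{s,x}\tau_x(s)$ is finite. The optimal average reward, or *gain*, is then a constant $\rho^*$. Moreover, there is a function $h$ such that
$$\Delta(z):=\rho^*-R(z)+\partial h(z)\ge0,$$
with equality for some action at every state (Puterman, 1994).

Fix any such $h$. Since $\partial h\ge-1$, following a fastest route between two states shows that $sp(h)\le D$. We put
$$H=\max\{1,sp(h)\}\le D,\qquad \varphi(y,s')=y+h(s'),\qquad \sigma(z)^2=\mathrm{Var}_{p_z}(\varphi).$$

### 2.2. Flows, Cycles, and Gaps

For vectors indexed by pairs, let $\langle f,c\rangle=\sum_zf(z)c(z)$, and let $|f|$ be the total mass of a nonnegative $f$. A *flow* is a vector $f\ge0$ with $\langle f,\partial v\rangle=0$ for all $v$. A *cycle* is the stationary state-action distribution of a recurrent class of a deterministic policy.

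The *gap* of a cycle $f$ is $\langle f,\Delta\rangle=\rho^*-\langle f,R\rangle$, and the cycle is *optimal* if its gap is zero. Let $Z^\circ$ be the set of pairs that lie on optimal cycles. Let $g(z)$ be the least gap of a suboptimal cycle through $z$, or $\infty$ if there is none. Define
$$g=\min_zg(z),\qquad \Gamma=\sum_z\frac1{g(z)}\le\frac{SA}{g}.$$
We assume that some cycle is suboptimal, since otherwise $\Delta=0$ and every agent has bounded regret. Thus $g\le1$.

The number $g$ is the gap between the best and second-best deterministic policies when each is judged from its worst initial state. Minimizing over initial states as well, as Jaksch et al. (2010) do, can only decrease it. Our upper bounds therefore hold under both conventions.

### 2.3. Learning Agent

The agent knows only the state and action sets. It plays $z_t=(s_t,a_t)$ at times $t=1,2,\dots$, and its regret is
$$\mathrm{Regret}(T)=\rho^*T-\mathbb E\sum_{t\le T}y_t.$$
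This differs from $\mathbb E\sum_{t\le T}\Delta(z_t)$ by at most $H$. The agent is *consistent* if $\mathrm{Regret}(T)=o(T^a)$ for every $a>0$ in every communicating MDP.

## 3. Attack Model and Problem Formulation

A consistent agent must keep exploring because the environment might differ from what it believes on the pairs it rarely plays. We regard each such alternative as an attack.

**Goal of the attack.** An *attack* on $M$ is an MDP $M^\dagger$ with the same states and actions such that:

- $p_z^\dagger=p_z$ for all $z\in Z^\circ$;
- every outcome that is possible in $M$ remains possible in $M^\dagger$;
- the optimal gain of $M^\dagger$ exceeds $\rho^*$.

The first two conditions parallel the constraints on the online attacks of Rakhsha et al. (2020). The third reverses their goal, because here the untouched policy must lose its optimality.

**Cost of the attack.** The cost at a pair is $\mathrm{KL}(z)=\mathrm{KL}(p_z\Vert p_z^\dagger)$.

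**Offline and online problems.** The offline problem is to find, for a known $M$, the cheapest exploration that detects every attack:
$$K(M)=\inf\big\{\langle\eta,\Delta\rangle:\ \eta\text{ is a flow},\ \langle\eta,\mathrm{KL}\rangle\ge1\text{ for every attack}\big\}.\tag{P}$$
This is the constant of Boone and Maillard (2025), whose *confusing models* are our attacks (see Appendix C). They show that consistent agents satisfy $\liminf\mathrm{Regret}(T)/\log T\ge K(M)$, and Boone (2025) gives an agent that attains it asymptotically. Our proofs use neither result. The online problem is to achieve comparable regret in an unknown $M$, at finite horizons and in polynomial time.

## 4. Bounds in the Offline Setting

### 4.1. Overview of the Approach

Suppose first that $M$ is ergodic with a unique optimal policy. Rakhsha et al. (2020) show that its margin is determined by its *neighbors*, the policies that deviate at a single pair $z$. The cycle $f$ of such a neighbor has gap $f(z)\Delta(z)$, and $1/f(z)$ is the mean return time to the state of $z$. Hence
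$$\Delta(z)\ge g\cdot(\text{return time}).$$
We show that the variance accumulated during the same excursion is at most $4H\cdot(\text{return time})$. The variance per unit of regret is therefore at most $4H/g$. Using $\Delta(z)\ge g$ and $\sigma(z)^2=O(H^2)$ separately would lose a factor of $H$.

In a communicating MDP, neighbors no longer suffice, because a competing policy may use states that the optimal policy never visits. Cycles take their place.

**Lemma 1.** *Every flow can be written as $f^\circ+f'$, where $f^\circ$ and $f'$ are nonnegative combinations of optimal and of suboptimal cycles, respectively. Moreover,*
$$g\,|f'|\le\langle f',\Delta\rangle,\qquad \sum_{z:f'(z)>0}f'(z)\,g(z)\,\sigma(z)^2\le4H\langle f',\Delta\rangle .$$

### 4.2. Upper Bound via the Cost of Attacks

An attack on the dynamics may alter many pairs at once and create new cycles. The next lemma shows that it is still visible on a cycle of the original MDP.

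**Lemma 2.** *For every attack there is a cycle $f$ of $M$, with gap $\delta>0$, such that*
$$\langle f,\mathrm{KL}\rangle\ \ge\ \frac{\delta}{36\,(H/\delta+D)} .$$

Exploring each pair along its cheapest cycle then gives a feasible solution of (P).

**Theorem 1.** *Every communicating MDP satisfies*
$$K(M)\le36\sum_{z\notin Z^\circ}\Big(\frac H{g(z)}+D\Big)\le36\,SA\Big(\frac Hg+D\Big)\le\frac{72\,DSA}{g}.$$

The proofs are in Appendix D.

### 4.3. Lower Bounds via Poisoning Dynamics

Attacks that change the transitions of a single pair give matching lower bounds.

**Theorem 2.** *Let $S\ge2$ be even, $A\ge4$, $0<g\le1/10$, and $D\ge\max\{12,\,3\lceil\log_{\lfloor A/2\rfloor}S\rceil\}$. There are MDPs $M_1,M_2$ with $S$ states, $A$ actions and diameter at most $D$ such that:*

1. *$M_1$ has gap $g$ and $K(M_1)\ge DSA/(2400\,g)$.*
2. *$M_2$ has $H=1$, gap at least $1/4$, and $K(M_2)\ge DSA/(20\log 2D)$.*

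*The same lower bounds hold for $\liminf\mathrm{Regret}(T)/\log T$, for every consistent agent.*

The first environment is adapted from the minimax construction of Jaksch et al. (2010). Together with Theorem 1, it shows that the worst case of $K(M)$ is $\Theta(DSA/g)$. The second shows that no bound in terms of $S$, $A$, $H$ and $g$ alone is possible. The proof is in Appendix E.

## 5. Bounds in the Online Setting

### 5.1. Overview of the Approach

An optimistic agent plans in a favorable perturbation of the true environment, so the argument behind Lemma 2 applies to its model. Two new difficulties arise.

First, confidence sets that contain the true laws cost a factor of $S$. We use smaller sets, which need to be optimistic only for $S+2$ fixed functions.

Second, the agent also perturbs the optimal pairs, and these errors can add up to order $\sqrt T$. We close each episode into a flow by adding a return trip, which exists only in the analysis, and split that flow by Lemma 1. The optimality equation of the agent's model cancels the errors on $f^\circ$. The margin pays for the errors on $f'$.

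### 5.2. The Agent and Its Guarantee

The agent is a variant of KL-UCRL (Filippi et al., 2010) and works in episodes. When an episode starts at time $t$, let $N(z)$ be the number of earlier plays of $z$, let $N^+(z)=\max\{1,N(z)\}$, and let $\hat p_z$ be the empirical law of the outcomes of $z$.

- **Confidence sets.** Put $\iota_t=16\log(2SAt)$ and $B(z)=\{q:\mathrm{KL}(\hat p_z\Vert q)\le\iota_t/N(z)\}$. If $N(z)=0$, then $B(z)$ contains all laws.
- **Planning.** With $\gamma=1-1/t$, let $V$ and $U$ solve
$$V(s)=\max_aU(s,a),\qquad U(z)=\max_{q\in B(z)}q\big(y+\gamma V(s')\big).$$
Choose a deterministic policy $\pi$ with $U(s,\pi(s))\ge V(s)-1/t$ for all $s$.
- **Execution.** Follow $\pi$ until the episode has lasted $t$ steps, or some pair $z$ has been played $N^+(z)$ times within it.

Planning takes $O(t\log 2t)$ sweeps of value iteration. Each sweep maximizes linear functions over KL balls to inverse-polynomial accuracy, which reduces to one-dimensional searches (Filippi et al., 2010). The first $T$ steps thus take time polynomial in $S$, $A$ and $T$.

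**Theorem 3.** *There is a universal constant $C$ such that, for every communicating MDP, every initial state and every $T\ge1$, with $L=\log(2SAT)$,*
$$\mathrm{Regret}(T)\le C\Big(H\,\Gamma\,L+DSA\,(L+S)\log\frac{2D}g+D^2S^2A\Big),$$
*where $\Gamma\le SA/g$. The same agent satisfies*
$$\mathrm{Regret}(T)\le C\Big(\sqrt{HSATL}+DSA\,(L+S)L+D^2S^2A\Big).$$

The proof is in Appendix F. The coefficient of $\log T$ in the first bound is $O\big(DSA(1/g+\log2D)\big)$. It matches Theorem 2 up to a universal constant when $g\le1/\log2D$, and up to $O(\log 2D)$ otherwise. The rate in the second bound is already known. We include it to show that one agent attains both.

## 6. Conclusion

We showed that the worst-case coefficient of logarithmic regret in communicating MDPs is $\Theta(DSA/g)$, and that the part growing with $1/g$ is governed by the bias span. Both facts follow from charging regret and variance to the same excursions.

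Some lower-order questions remain. The gap-free part of $K(M)$ lies between $DSA/\log D$ and $DSA$, and our polynomial-time agent pays a further logarithm on it. We also do not know whether the additive term $D^2S^2A$ in Theorem 3 is needed.

## References

- Agrawal, R. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- Agrawal, S. and Jia, R. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*, 2017.
- Agrawal, S., Koolen, W. and Juneja, S. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.
- Auer, P. and Ortner, R. Logarithmic online regret bounds for undiscounted reinforcement learning. *NeurIPS 19*, 2007.
- Azar, M. G., Osband, I. and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Boone, V. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.
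- Boone, V. and Maillard, O.-A. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
- Boone, V. and Zhang, Z. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- Burnetas, A. and Katehakis, M. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*, 1997.
- Cover, T. Universal portfolios. *Math. Finance*, 1991.
- Dai, F. and Walter, M. Maximum expected hitting cost of a Markov decision process and informativeness of rewards. *NeurIPS*, 2019.
- Dann, C., Marinov, T., Mohri, M. and Zimmert, J. Beyond value-function gaps: improved instance-dependent regret bounds for episodic reinforcement learning. *NeurIPS*, 2021.
- Filippi, S., Cappé, O. and Garivier, A. Optimism in reinforcement learning and Kullback-Leibler divergence. *Allerton*, 2010.
- Honda, J. and Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
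- Jaksch, T., Ortner, R. and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- Ok, J., Proutiere, A. and Tranos, D. Exploration in structured reinforcement learning. *NeurIPS*, 2018.
- Puterman, M. *Markov Decision Processes*. Wiley, 1994.
- Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X. and Singla, A. Policy teaching via environment poisoning: training-time adversarial attacks against reinforcement learning. *ICML*, 2020.
- Simchowitz, M. and Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.
- Talebi, M. S. and Maillard, O.-A. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. *ALT*, 2018.
- Tranos, D. and Proutiere, A. Regret analysis in deterministic reinforcement learning. *CDC*, 2021.
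- Zamir, G., Zurek, M. and Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. Preprint, 2026.
- Zhang, Z. and Ji, X. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.
- Zhang, Z., Ji, X. and Du, S. Is reinforcement learning more difficult than bandits? *COLT*, 2021.

## A. List of Appendices

- Appendix B discusses further related work and the origin of our tools.
- Appendix C collects background facts.
- Appendix D proves Lemmas 1 and 2 and Theorem 1.
- Appendix E proves Theorem 2.
- Appendix F proves Theorem 3.

## B. Additional Related Work

**Logarithmic regret.** Lower bounds based on alternative environments go back to Lai and Robbins (1985). Burnetas and Katehakis (1997) and Ok et al. (2018) treat ergodic MDPs, in terms of the Bellman gaps $\Delta(z)$. Tranos and Proutiere (2021) use cycle decompositions for deterministic dynamics. Dai and Walter (2019) replace $D^2$ in the UCRL2 bound by the square of a hitting cost, keeping the factor $S^2A$. For episodic MDPs, see Simchowitz and Jamieson (2019) and Dann et al. (2021). Our $g(z)$ is analogous to the return gaps of the latter.

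**Tools from minimax analyses.** Optimism in the direction of the true value function, the law of total variance, and recursive control of the variance of the value error come from Azar et al. (2017) and Zhang et al. (2021). Agrawal and Jia (2017) bound an optimistic span through fixed hitting-time functions. Talebi and Maillard (2018) analyze KL-UCRL with variance-sensitive transportation inequalities. Planning with a discount close to one is used by Zamir et al. (2026), among others, and doubling episodes are from Jaksch et al. (2010). The steps specific to this paper are the gap-weighted variance bound in Lemma 1, the attack bound in Lemma 2, and the cancellation of optimal cycles in Lemma 8.

## C. Background

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

**Attacks and confusing models.** Confusing models satisfy our first two conditions and share no optimal policy with $M$. Given those two conditions, this is equivalent to our third. Indeed, optimal cycles of $M$ remain cycles of $M^\dagger$, with gain $\rho^*$. If the optimal gain increases, no optimal policy of $M$ stays optimal. If it does not, fix an optimal cycle and a policy that follows it and approaches it along shortest paths in the transition graph of $M$. This policy is optimal in both MDPs.

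**A comparison identity.** Given a number $\bar\rho$, a function $w$ on states and a function $U$ on pairs, put
$$\kappa=\bar\rho-\rho^*,\quad u=w-h,\quad b(z)=U(z)-p_z(y+w),\quad e(z)=\bar\rho+w(s)-U(z).$$
Substituting the definition of $\Delta$ gives
$$\Delta+\kappa+\partial u=b+e.\tag{1}$$
In particular, if $\kappa\ge0$ and $e\ge0$, then
$$(\partial u)^-\le\Delta+\kappa+b^-.\tag{2}$$

**Lemma 3.** *Every flow $f$ and every function $v$ satisfy $\langle f,\mathbb V(v)\rangle\le2\,sp(v)\langle f,(\partial v)^-\rangle$. Moreover, $\langle f,\sigma^2\rangle\le4H|f|$.*

*Proof.* Shift $v$ so that $-sp(v)\le v\le0$. Since $\langle f,\partial(v^2)\rangle=0$,
$$\langle f,\mathbb V(v)\rangle=\sum_zf(z)\big(v(s)^2-(p_zv)^2\big)=\sum_zf(z)\,\partial v(z)\,\big(v(s)+p_zv\big).$$
The last factor lies in $[-2sp(v),0]$, which proves the first claim. Since $\partial h\ge-1$, it follows that $\langle f,\mathbb V(h)\rangle\le2H|f|$. Finally, $\sigma(z)\le\frac12+\sqrt{\mathbb V_z(h)}$, so Minkowski's inequality gives
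$$\langle f,\sigma^2\rangle^{1/2}\le\big(\tfrac12+\sqrt{2H}\big)\sqrt{|f|}\le2\sqrt{H|f|}.\qquad∎$$

Let $d(p,q)=\lVert\sqrt p-\sqrt q\rVert_2$. This is a metric, and $d(p,q)^2\le\mathrm{KL}(p\Vert q)$. Write $\mathrm{sd}_p$ for the standard deviation under $p$.

**Lemma 4.** *For laws $p,q$, a function $\psi$, and $d=d(p,q)$,*
$$|q\psi-p\psi|\le2d\,\mathrm{sd}_p(\psi)+d^2sp(\psi),\qquad \mathrm{sd}_q(\psi)\le\mathrm{sd}_p(\psi)+d\,sp(\psi).$$

*Proof.* Center $\psi$ so that $p\psi=0$. Then $|\psi|\le sp(\psi)$. For the first claim, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and apply Cauchy–Schwarz. For the second, apply the triangle inequality to $\lVert\sqrt q\,\psi\rVert_2\ge\mathrm{sd}_q(\psi)$. ∎

## D. Proofs for the Offline Setting: Upper Bound (Sections 4.1 and 4.2)

**Proof of Lemma 1.** Let $f\ne0$ be a flow. By flow conservation, pairs in its support lead only to states that carry positive mass. Choose one supported action at each such state. A recurrent class of the resulting chain gives a cycle supported inside the support of $f$. Subtracting the largest possible multiple of this cycle leaves a flow with smaller support, and induction gives the decomposition.

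Both inequalities are linear in $f'$, so it suffices to check them for one cycle with gap $\delta>0$. This cycle has mass one, and $g\le g(z)\le\delta$ on its support. The first inequality is then immediate, and the second follows from Lemma 3. ∎

**Proof of Lemma 2.** Consider the MDP in which, at each pair $z$, the controller may also choose between $p_z$ and $p_z^\dagger$. It contains $M$, so its diameter is at most $D$. It contains $M^\dagger$, so its optimal gain $\bar\rho$ exceeds $\rho^*$. Let $w$ solve its optimality equation, so that $sp(w)\le D$, and put
$$U(z)=\max\{p_z(y+w),\ p_z^\dagger(y+w)\}.$$
In the notation of (1), we have $\kappa>0$, $b\ge0$, $e\ge0$ and $sp(u)\le2D$. Also, $b=0$ on $Z^\circ$, and $e=0$ on the pairs of some deterministic policy $\pi$.

Let $f$ be a cycle of $\pi$ *in the original MDP*, with gap $\delta$. Averaging (1) against $f$ gives
$$X:=\delta+\kappa=\langle f,b\rangle .$$
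If $f$ were optimal, it would be supported in $Z^\circ$ and the right side would vanish, contradicting $\kappa>0$. Hence $\delta>0$. Lemma 3 and (2) give
$$\langle f,\sigma^2\rangle\le4H\le4HX/\delta,\qquad\langle f,\mathbb V(u)\rangle\le4DX .$$
Since $y+w=\varphi+u$ and $sp(y+w)\le2D$, Lemma 4 gives
$$b(z)\le2\sqrt{\mathrm{KL}(z)}\,\Big(\sigma(z)+\sqrt{\mathbb V_z(u)}\Big)+2D\,\mathrm{KL}(z).$$
Let $I=\langle f,\mathrm{KL}\rangle$. By Cauchy–Schwarz and the inequality $4\sqrt{Xx}\le X/4+16x$,
$$X\le4\sqrt{XIH/\delta}+4\sqrt{XID}+2DI\le\frac X2+\Big(\frac{16H}\delta+18D\Big)I .$$
Therefore $\delta\le X\le36(H/\delta+D)\,I$. ∎

**Proof of Theorem 1.** The uniformly random policy has a stationary flow with full support. By Lemma 1, every pair thus lies on a cycle. For $z\notin Z^\circ$ all such cycles are suboptimal, and we let $f_z$ be one that maximizes $f(z)/\langle f,\Delta\rangle$. Define the flow
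$$\eta=\sum_{z\notin Z^\circ}36\Big(\frac H{g(z)}+D\Big)\frac{f_z}{\langle f_z,\Delta\rangle}.$$
Its objective value $\langle\eta,\Delta\rangle$ is the first bound of the theorem.

To check feasibility, take any attack, and let $f$ and $\delta$ be given by Lemma 2. If $z\notin Z^\circ$ and $f(z)>0$, then $g(z)\le\delta$, so
$$\eta(z)\ge36(H/\delta+D)\,f(z)/\delta .$$
The cost $\mathrm{KL}$ vanishes on $Z^\circ$. Hence $\langle\eta,\mathrm{KL}\rangle\ge36(H/\delta+D)\langle f,\mathrm{KL}\rangle/\delta\ge1$. The remaining bounds follow from $g(z)\ge g$, $H\le D$ and $g\le1$. ∎

## E. Proofs for the Offline Setting: Lower Bounds (Section 4.3)

We use the change-of-measure argument of Lai and Robbins (1985) in the following form.

**Lemma 5.** *Suppose that $c=\rho^*-R+\partial v\ge0$ for some $v$, and that $c\ge c_0>0$ on a set $Z_1$ of pairs. Suppose also that each $z\in Z_1$ admits an attack that alters only $z$, with $\mathrm{KL}(z)\le k_0$. Then $K(M)\ge|Z_1|c_0/k_0$. The same bound holds for $\liminf\mathrm{Regret}(T)/\log T$ for every consistent agent.*

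*Proof.* A feasible flow has $\eta(z)\ge1/k_0$ on $Z_1$, and $\langle\eta,\Delta\rangle=\langle\eta,c\rangle$. This proves the first claim.

For the second, let $N_T(z)$ count the plays of $z$ up to time $T$. Then
$$\mathrm{Regret}(T)\ge c_0\sum_{z\in Z_1}\mathbb EN_T(z)-sp(v).$$
Fix $z\in Z_1$ and its attack $M^\dagger$, with optimal gain $\rho^\dagger$. Let $E$ be the event $\sum_{t\le T}y_t\le T(\rho^*+\rho^\dagger)/2$.

In any communicating MDP, $\sum_{t\le T}(y_t-\rho^*+\Delta(z_t))$ is a martingale with bounded increments plus a bounded term. In $M$, Chebyshev's inequality therefore gives $\mathbb P(E)\to1$. In $M^\dagger$, apply Chebyshev's inequality to the martingale and Markov's inequality to the sum of the Bellman gaps. By consistency, $\mathbb P^\dagger(E)=O(T^{a-1})$ for every $a>0$. The chain rule and data processing for relative entropy now give
$$\mathbb EN_T(z)\,\mathrm{KL}(z)\ge\mathbb P(E)\log\frac1{\mathbb P^\dagger(E)}-\log2\ge(1-a-o(1))\log T.$$
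Letting $a\to0$ completes the proof. ∎

**Proof of Theorem 2.** Let $k=\lfloor A/2\rfloor$. On states $0,\dots,n-1$ with $n\le S$, define $k$ *navigation* actions. Action $j\in\{0,\dots,k-1\}$ pays $0$ and moves from $i$ to $ki+j \bmod n$. Any of these states can be reached from any other in $\lceil\log_kS\rceil\le D/3$ steps.

*The environment $M_1$.* Put $p=3/D\le1/4$ and $\varepsilon=4g/(1-2g)\le5g\le1/2$. There are $n=S/2$ low states, linked by navigation, and each has its own high state.

- At a high state, every action pays $1$. It moves to the corresponding low state with probability $p$ and otherwise stays.
- At a low state, the other $A-k$ actions are *attempts*. An attempt pays $0$, moves to the high state with probability $p$, and otherwise stays.
- One special attempt in the whole MDP succeeds with probability $p(1+\varepsilon)$ instead.

The diameter is at most $2/p+D/3=D$. The cycles have gains $0$, $1/2$ and $\rho^*=(1+\varepsilon)/(2+\varepsilon)=1/2+g$. Under a deterministic policy, each initial state leads to a single recurrent class, so the gap is $g$ under both conventions of Section 2.2.

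Let $v=0$ on low states and $v=(1-\rho^*)/p$ on high states. Then $c=0$ at high states and at the special attempt, $c=\rho^*$ for navigation, and $c=2g$ for ordinary attempts. There are at least $SA/4-1\ge SA/8$ ordinary attempts. Raising the success probability of one of them to $p'=p(1+2\varepsilon)\le1/2$ is an attack, with cost at most
$$\frac{(p'-p)^2}{p'(1-p')}\le8\varepsilon^2p\le\frac{600g^2}D.$$
Lemma 5 gives the bound $DSA/(2400g)$.

*The environment $M_2$.* There is one home state, and there are $n=S-1$ remote states linked by navigation.

- At home, one action pays $0$, moves to remote state $0$ with probability $2/D$, and otherwise stays. All other actions stay and have mean reward $1/2$.
- At a remote state, the other $A-k$ actions are *returns*. They pay $1$ and lead home.

The diameter is at most $D/2+D/3$. The optimality equation holds with $\rho^*=1/2$, with $h=0$ at home and $h=1/2$ elsewhere, so $H=1$. Every suboptimal cycle has gain at most $1/(1+D/2)\le1/4$.

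Let $v=0$ at home and $v=D/4$ elsewhere. Then $c\ge0$, and $c=D/4-1/2\ge D/5$ on the returns, of which there are at least $SA/4$. Modify one return so that it leads home with probability $1/(2D)$ and otherwise stays. A cycle through it now alternates $2D$ expected steps of reward $1$ with at most $D$ expected steps of reward $0$. Its gain is at least $2/3$, so this is an attack, and its cost is $\log2D$. Lemma 5 gives the bound $DSA/(20\log2D)$. ∎

## F. Proofs for the Online Setting (Section 5)

Fix $T$ and put $\bar L=L+S$. The symbol $\lesssim$ hides universal constants. We consider only episodes that start by time $T$, and truncate the last one at $T$.

### F.1. Good Episodes

An episode starting at time $t$ is *good* if the following hold for every $z$ with $N(z)\ge1$:

- **(G1)** $\mathrm{KL}(\hat p_z\Vert p_z)\le(3S+\iota_t/2)/N(z)$.
- **(G2)** For each $\psi$ among $\varphi$, $-\varphi$ and the $S$ functions $-\tau_x(s')$, some $q\in B(z)$ has $q\psi\ge p_z\psi$.

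Condition (G2) is automatic when $N(z)=0$. Goodness is determined at the start of the episode.

**Lemma 6.** *The probability that an episode starts at time $t$ and is not good is at most $t^{-3}$.*

*Proof.* Fix $z$ and $n<t$. Write $p=p_z$, and let $\hat p$ be the empirical law of $n$ independent samples from $p$.

For (G1), we use the following theorem of Agrawal (2020): on an alphabet of size $k$, $\mathbb E\exp(\theta n\,\mathrm{KL}(\hat p\Vert p))\le(1-\theta)^{-(k-1)}$ for $0\le\theta<1$. With $k=2S$ and $\theta=1/2$, the failure probability is at most $2^{2S}e^{-3S/2-\iota_t/4}\le(2SAt)^{-4}$.

For (G2), we combine the duality of Honda and Takemura (2010) with the mixture bound of Cover (1991), as in Agrawal et al. (2021). If $p\psi=\max\psi$, then $q=\hat p$ works almost surely. Otherwise, let
$$Y=\frac{\max\psi-\psi}{\max\psi-p\psi},$$
so that $Y\ge0$ and $pY=1$. Let $\lambda$ maximize $F(\lambda)=\hat p\log(1-\lambda+\lambda Y)$ over $[0,1]$. Since $F(\lambda)\ge F(0)=0$, the argument of the logarithm is positive on the support of $\hat p$. First-order optimality in the directions of $0$ and $1$ gives
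$$\hat p\Big(\frac1{1-\lambda+\lambda Y}\Big)\le1,\qquad\hat p\Big(\frac Y{1-\lambda+\lambda Y}\Big)\le1 .$$
Let $q=\hat p/(1-\lambda+\lambda Y)$, with any missing mass placed on a maximizer of $\psi$. Then $qY\le1$, which means $q\psi\ge p\psi$. Also $\mathrm{KL}(\hat p\Vert q)\le\max F$.

It remains to bound $\max F$. For each fixed $\lambda$, the product $e^{nF(\lambda)}=\prod_i(1-\lambda+\lambda Y_i)$ has mean one. It is a nonnegative combination of the monomials $\lambda^j(1-\lambda)^{n-j}$. Each monomial is at most $1/\binom nj$, which is $n+1$ times its integral over $[0,1]$. Hence $\mathbb Ee^{n\max F}\le n+1$, and (G2) fails with probability at most $(S+2)\,t\,e^{-\iota_t}\le(2SAt)^{-4}$.

A union bound over $z$ and $n$ completes the proof. ∎

For a given episode, we apply (1) with the agent's $U$, with $w=\gamma V$, and with $\bar\rho=(1-\gamma)\max V$. Put $\zeta(z)=\min\{1,\bar L/N^+(z)\}$.

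**Lemma 7.** *In a good episode starting at time $t$:*

1. *$sp(w)\le D$, $sp(u)\le2D$, and $\rho^*\le\bar\rho\le1$.*
2. *$e\ge0$, and $e\le2D/t$ on the pairs of $\pi$.*
3. *$|b(z)|\le2D$ for all $z$, and $b\ge0$ if $t\ge2^S$.*
4. *$|b(z)|\lesssim\sigma(z)\sqrt{L/N^+(z)}+\sqrt{\zeta(z)\mathbb V_z(u)}+D\zeta(z)$.*

*Proof.* (1) Since $0\le V\le1/(1-\gamma)$, we have $\bar\rho\le1$. Let $x$ maximize $V$, and put $G=V(x)-V$. At $s\ne x$, take a fastest action toward $x$. By (G2), some $q\in B(z)$ satisfies $1+q\tau_x\le\tau_x(s)$. From $V(s)\ge\gamma\,qV$ we get $G(s)\le1+\gamma\,qG$. Thus
$$(G-\tau_x)(s)\le\gamma\max(G-\tau_x)\quad\text{for }s\ne x,$$
while $(G-\tau_x)(x)=0$. It follows that $G\le\tau_x\le D$. So $sp(V)\le D$, which gives both span bounds.

Next, normalize $\max h=0$, and let $s$ attain $\mu=\min(V-h)$. Take an action at $s$ with $\Delta(z)=0$, and $q\in B(z)$ with $q\varphi\ge p_z\varphi$. Since $\gamma h\ge h$,
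$$V(s)\ge q(y+\gamma h)+\gamma\mu\ge\rho^*+h(s)+\gamma\mu .$$
Hence $(1-\gamma)\mu\ge\rho^*$. At a state where $h=0$ we have $V\ge\mu$, so $\bar\rho\ge\rho^*$.

(2) We have $e(z)=(1-\gamma)(\max V-V(s))+(V(s)-U(z))$. The first term lies in $[0,D/t]$. The second is nonnegative, and it is at most $1/t$ on the pairs of $\pi$.

(3) Let $q$ attain $U(z)$. Then $b(z)=(q-p_z)(y+w)$, and $sp(y+w)\le2D$. If $t\ge2^S$, then $3S\le\iota_t/2$. In that case (G1) gives $p_z\in B(z)$, so $b(z)\ge0$.

(4) If $\zeta(z)=1$, this follows from (3). Otherwise, write $b(z)=(q-p_z)\varphi+(q-p_z)u$ and $N=N(z)$. Every $q'\in B(z)$ has $d(\hat p_z,q')^2\lesssim L/N$. By (G1), $d(\hat p_z,p_z)^2\lesssim\zeta(z)$, and hence $d(p_z,q)^2\lesssim\zeta(z)$. Lemma 4 gives
$$|(q-p_z)u|\lesssim\sqrt{\zeta(z)\mathbb V_z(u)}+D\zeta(z).$$
By (G2), $p_z\varphi$ lies between two values $q'\varphi$ with $q'\in B(z)$. Both parts of Lemma 4 then give
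$$|(q-p_z)\varphi|\le2\max_{q'\in B(z)}|(q'-\hat p_z)\varphi|\lesssim\sqrt{\frac LN}\,\Big(\sigma(z)+H\sqrt{\zeta(z)}\Big)+\frac{HL}N .$$
Since $L/N\le\zeta(z)$ and $H\le D$, the claim follows. ∎

### F.2. Regret in One Episode

Condition on the history at the start of an episode. Let $\nu(z)$ be the expected number of plays of $z$ during the episode.

**Lemma 8.** *For a good episode starting at time $t$, there are a nonnegative combination $f'$ of suboptimal cycles and a vector $m$, both determined by the history, such that $0\le m\le\min\{\nu,f'\}$, $|f'|\le|\nu|+D$, and*
$$\langle\nu,\Delta\rangle\le\langle f',\Delta\rangle\lesssim\sum_zm(z)\,\sigma(z)\sqrt{\frac L{N^+(z)}}+D\langle m,\zeta\rangle+D+D^2\,\mathbf 1[t<2^S].$$

*Proof.* **Closing the episode.** Let $s_{\rm in}$ and $s_{\rm out}$ be the states at its start and end. Optional stopping gives $\langle\nu,\partial v\rangle=v(s_{\rm in})-\mathbb Ev(s_{\rm out})$ for all $v$. Let $\omega$ be the expected play counts of a fastest trip from $s_{\rm out}$ back to $s_{\rm in}$. Then $|\omega|\le D$, and $\nu+\omega$ is a flow.

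By Lemma 1, write $\nu+\omega=f^\circ+f'$, and set $m=(\nu-f^\circ)^+$. Then
$$m\le\min\{\nu,f'\},\qquad f'\le m+\omega,\qquad(f^\circ-\nu)^+\le\omega.\tag{3}$$
Also $|f'|\le|\nu|+D$, and $\langle\nu,\Delta\rangle\le\langle\nu+\omega,\Delta\rangle=\langle f',\Delta\rangle$. Define
$$X=\langle f',\Delta+\kappa\rangle,\qquad Y=\sum_zm(z)\,|b(z)|,\qquad W=D+\langle\omega,b^-\rangle.$$
By Lemma 7, $\langle f',\Delta\rangle\le X$ and $W\le D+2D^2\,\mathbf 1[t<2^S]$.

**Cancelling the optimal cycles.** Pair (1) with $\nu-f^\circ$. We have $\langle f^\circ,\partial u\rangle=0$ and $\langle f^\circ,e\rangle\ge0$. Since $|\nu|\le t$ and $\nu$ is supported on the pairs of $\pi$, we also have $\langle\nu,e\rangle\le2D$. Using (3),
$$\langle\nu-f^\circ,\Delta+\kappa\rangle\le\langle\nu-f^\circ,b\rangle+\langle\nu,e\rangle-\langle\nu,\partial u\rangle\le Y+\langle\omega,b^-\rangle+4D.$$
For the return trip,
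$$\langle\omega,\Delta+\kappa\rangle=\langle\omega,\bar\rho-R+\partial h\rangle\le D+H\le2D.$$
Adding the two bounds gives
$$X\le Y+6W.\tag{4}$$

**Bounding the remaining error.** Apply Lemma 3 to the flow $f'$, and then use (2), (3) and (4):
$$\langle m,\mathbb V(u)\rangle\le\langle f',\mathbb V(u)\rangle\le4D\,(X+Y+W)\le4D\,(2Y+7W).$$
Let $J=\sum_zm(z)\sigma(z)\sqrt{L/N^+(z)}$. Lemma 7(4) and Cauchy–Schwarz give
$$Y\lesssim J+\sqrt{D\langle m,\zeta\rangle\,(Y+W)}+D\langle m,\zeta\rangle .$$
By the AM–GM inequality, this implies $Y\lesssim J+D\langle m,\zeta\rangle+W$. Substituting into (4) completes the proof. ∎

### F.3. Proof of Theorem 3

Index the episodes by $k$, and set $f'_k=m_k=0$ in episodes that are not good. Define the finite quantities
$$\Phi=\mathbb E\sum_k\langle f'_k,\Delta\rangle,\qquad\bar m(z)=\mathbb E\sum_km_k(z).$$
An episode starting at time $t$ lasts at most $t$ steps, and $\Delta\le2H$. By Lemma 6, episodes that are not good contribute at most $2H\sum_tt^{-2}\le4H$ to $\mathbb E\sum_t\Delta(z_t)$. Hence
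$$\mathrm{Regret}(T)\le\Phi+5H.$$

**Counting episodes.** Each completed episode doubles the time, doubles a count, or raises a count from $0$ to $1$. So at most $(SA+1)(1+\log_2t)$ episodes start by time $t$. In particular, there are $O(SAL)$ episodes in total, and $O(S^2A)$ of them start before time $2^S$.

**Summing over episodes.** We claim that every nonincreasing function $\psi\ge0$ satisfies
$$\mathbb E\sum_km_k(z)\,\psi\big(N_k^+(z)\big)\le\int_0^{\bar m(z)}\psi(x/2)\,dx.\tag{5}$$
Let $n_k$ be the realized number of plays of $z$ in episode $k$, and put $\tilde m_k=n_k\,m_k(z)/\nu_k(z)$, with $0/0=0$. The conditional mean of $\tilde m_k$ is $m_k(z)$. Since $m_k\le\nu_k$,
$$\sum_{j\le k}\tilde m_j\le N_k(z)+n_k\le2N_k^+(z).$$
Therefore $\sum_k\tilde m_k\,\psi(N_k^+(z))\le\int_0^{\sum_k\tilde m_k}\psi(x/2)\,dx$. The integral is concave in its upper limit, so Jensen's inequality proves (5).

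Sum Lemma 8 over episodes, and apply (5) with $\psi(x)=x^{-1/2}$ and with $\psi(x)=\min\{1,\bar L/x\}$. By concavity of the logarithm,
$$\Phi\lesssim\sqrt L\sum_z\sigma(z)\sqrt{\bar m(z)}+DSA\bar L\Big(1+\log\Big(1+\frac{|\bar m|}{SA\bar L}\Big)\Big)+D^2S^2A.\tag{6}$$

**The gap-dependent bound.** Since $m_k\le f_k'$, Lemma 1 gives
$$|\bar m|\le\Phi/g,\qquad\sum_{z:\bar m(z)>0}\bar m(z)\,g(z)\,\sigma(z)^2\le4H\Phi.$$
By Cauchy–Schwarz, $\sum_z\sigma(z)\sqrt{\bar m(z)}\le\sqrt{4H\Gamma\Phi}$. So, for a universal constant $C_1\ge1$,
$$\Phi\le C_1\sqrt{H\Gamma L\Phi}+C_1DSA\bar L\Big(1+\log\Big(1+\frac\Phi{gSA\bar L}\Big)\Big)+C_1D^2S^2A.$$
The first term is at most $\Phi/4+C_1^2H\Gamma L$. For the second, use $\log(1+\xi)\le\log a+\xi/a$, valid for $a\ge1$, with $a=4C_1D/g$. That term is then at most $\Phi/4+C_1DSA\bar L\,(1+\log(4C_1D/g))$. Rearranging gives
$$\Phi\lesssim H\Gamma L+DSA\bar L\log(2D/g)+D^2S^2A,$$
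which is the first claim.

**The gap-free bound.** Since $m_k\le\nu_k$, we have $|\bar m|\le T$. Lemmas 3 and 8 give
$$\langle\bar m,\sigma^2\rangle\le4H\,\mathbb E\sum_k|f_k'|\lesssim H(T+DSAL).$$
By Cauchy–Schwarz, the first term of (6) is $O(\sqrt{HSATL}+DSAL)$. The second term is $O(DSA\bar LL)$. This proves the second claim. ∎
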